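# Maximal Dissent: a One-Inequality Proof of Convergence in Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that agents minimize a sum of convex functions by alternating local subgradient steps with random averaging steps whose weights may depend on their states. Verma, Vasconcelos, Mitra, and Touri proved that all agents converge almost surely to a common optimizer if the averaging is doubly stochastic and contracts the disagreement in expectation. We give a short, elementary proof of their theorem. The idea is to keep the exact amount by which averaging reduces the total squared distance to an optimizer. This yields one inequality, valid on every sample path, from which boundedness, consensus, optimality, and convergence all follow. No separate consensus analysis and no martingale theory are needed.

## 1 Introduction

In the distributed subgradient method [2], each agent averages its estimate with those of its neighbors and then descends along a subgradient of its own cost. The averaging partners may be drawn at random, as in gossip algorithms [3], or chosen because their estimates differ the most [4]. The second choice makes the weights *state-dependent*. Extending their work on univariate Max-Gossip [5], Verma, Vasconcelos, Mitra, and Touri proved a general almost sure convergence theorem for such weights [1, Theorem 4]. That theorem is our subject.

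The proof in [1] rests on three lemmas. The first analyzes a recursion for the disagreement. The second, quoted from [6], is a recursion for the network average. The third, following [7], turns a conditional descent inequality into convergence. The Robbins–Siegmund theorem is applied three times. Since its exceptional null set depends on the optimizer used as a reference point, the proof must also pass through a countable dense subset of the solution set. Other treatments of state-dependent networks concern different settings: links whose availability depends on distance [8], or another algorithm with smooth, strongly convex costs [9].

Our argument is closest to those that follow the total squared distance of the agents to an optimizer, such as [10, 11] and, recently, [12]. There the disagreement is an error term, to be controlled by a separate estimate. Likewise, the joint Lyapunov inequality of [13] for gradient tracking is assembled from separately derived recursions. Here, the descent inequality bounds its own error term.

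The individual devices have precedents. Paying for an infeasibility error with the progress made by a random step is an idea from random projection methods [14], [11, Lemma 5]. Bianchi and Jakubowicz [15, Lemma 1] deduce almost sure consensus from summability of the mean-square disagreement. Our last step is the classical quasi-Fejér argument (see [16]), which we write out in full.

### 1.1 Contributions

The convergence theorem and the max-dissent framework are due to [1]. This paper contributes the following:

- We prove [1, Theorem 4] from one pathwise inequality. The only probabilistic tools are the triangle inequality in $L^2$ and monotone convergence.
- The proof needs weaker hypotheses. The step-sizes need not be monotone, and the contraction need only hold in unconditional expectation.
- The same computation recovers the $O(\ln t/\sqrt t)$ rate of [1] in a few lines.

### 1.2 Organization

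Section 2 states the problem. Sections 3 and 4 recall the max-dissent schemes, which serve only as applications. Section 5 contains the main theorem and its entire proof. Section 6 derives the rate, and Section 7 concludes. The appendices verify that the schemes satisfy the hypothesis of the theorem.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. A doubly stochastic matrix is a non-negative square matrix whose rows and columns each sum to one. If $X\in\mathbb R^{n\times d}$ has rows $\mathbf x_1^T,\dots,\mathbf x_n^T$, its mean and its disagreement are

$$\bar{\mathbf x}\triangleq\frac1n\sum_{i=1}^n\mathbf x_i,\qquad V(X)\triangleq\sum_{i=1}^n\|\mathbf x_i-\bar{\mathbf x}\|^2 .$$

Since the vectors $\mathbf x_i-\bar{\mathbf x}$ sum to zero,

$$\sum_{i=1}^n\|\mathbf x_i-\mathbf z\|^2=V(X)+n\|\bar{\mathbf x}-\mathbf z\|^2\qquad\text{for all }\mathbf z\in\mathbb R^d. \tag{1}$$

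## 2 Problem Formulation

Agent $i\in[n]$ holds a convex function $f_i:\mathbb R^d\to\mathbb R$. The common goal is to minimize $F\triangleq\sum_{i=1}^n f_i$. Let $F^*$ be the optimal value and $\mathcal W^*$ the set of minimizers.

**Assumption 1 (Non-empty solution set).** $\mathcal W^*\neq\emptyset$.

**Assumption 2 (Bounded subgradients).** Every subgradient of $f_i$, at every point, has norm at most $L_i<\infty$.

In particular, $f_i$ is $L_i$-Lipschitz. We set $L\triangleq(\sum_i L_i^2)^{1/2}$.

From a given $X(0)\in\mathbb R^{n\times d}$, the method iterates

$$W(t+1)=A\big(t,X(t)\big)X(t),\qquad X(t+1)=W(t+1)-\alpha(t+1)G(t+1). \tag{2}$$

The $i$-th rows of $X(t)$, $W(t)$, and $G(t)$ are $\mathbf x_i(t)^T$, $\mathbf w_i(t)^T$, and $\mathbf g_i(t)^T$, where $\mathbf g_i(t)\in\partial f_i(\mathbf w_i(t))$. The matrices $A(t,X(t))$ and $G(t)$ are random variables, and no independence is assumed. We abbreviate $A(t,X(t))$ to $A(t)$.

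**Assumption 3 (Diminishing step-size).** The numbers $\alpha(t)>0$ satisfy $\sum_{t\ge1}\alpha(t)=\infty$ and $\sum_{t\ge1}\alpha^2(t)<\infty$.

These are the assumptions of [1], except that $\alpha(t)$ is not required to be non-increasing.

## 3 State-dependent average-consensus

Let $\mathcal G=([n],\mathcal E)$ be a connected graph with $n\ge2$. The *max-edge* $\{i^*,j^*\}$ of a state $X$, with $i^*<j^*$, is the lexicographically first edge maximizing $\|\mathbf x_i-\mathbf x_j\|$. Each of the four schemes in [1] selects disjoint edges and replaces the two estimates on every selected edge by their midpoint.

- *Randomized Gossip.* A uniformly random agent $i$ selects its edge to neighbor $j$ with probability $P_{ij}>0$.
- *Global Max-Gossip.* The max-edge is selected.
- *Local Max-Gossip.* A uniformly random agent selects the edge to the neighbor whose estimate is farthest from its own, with ties going to the smallest index.
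- *Load-Balancing.* Every agent sends requests to all its farthest neighbors. An agent acknowledges a lone request if it comes from one of its own farthest neighbors. Among several requests it acknowledges one uniformly at random, independently of the other agents. Edges acknowledged at both ends are selected.

## 4 On the selection of Max-edges

Let $\mathcal F_t$ be the history of (2) up to and including $X(t)$, before $A(t)$ is drawn. The only feature of the four schemes that matters below is the weight they give to the max-edge.

**Proposition 1** ([1, Proposition 2]). *For each scheme of Section 3, $A(t)$ is doubly stochastic, and there is $\delta>0$ such that the max-edge of $X(t)$ satisfies*

$$\mathbb E\big[A(t)^TA(t)\mid\mathcal F_t\big]_{i^*j^*}\ge\delta\quad\text{a.s. for all }t\ge0. \tag{3}$$

A proof is included in Appendix A.

## 5 Convergence of state-dependent Distributed Optimization

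Condition (3) forces the disagreement to shrink in expectation.

**Theorem 2 (Contraction property** [1, Theorem 3]**).** *If $\mathcal G$ is connected and the matrices $A(t)$ are doubly stochastic and satisfy (3), then*

$$\mathbb E\big[V(W(t+1))\mid\mathcal F_t\big]\le\lambda V(X(t))\quad\text{a.s.}, \tag{4}$$

*with $\lambda=1-2\delta/\big((n-1)\operatorname{diam}(\mathcal G)^2\big)$.*

Appendix B gives a short proof. The main theorem does not use Theorem 2, since it takes contraction as a hypothesis.

**Definition 1 (Contracting in the mean).** The matrices $A(t)$ are *contracting in the mean* if, for some $\lambda\in[0,1)$,

$$\mathbb E\,V(W(t+1))\le\lambda\,\mathbb E\,V(X(t))\qquad\text{for all }t\ge0. \tag{5}$$

In [1, Definition 2], "contracting" means that (4) holds for some $\lambda\in(0,1)$. Taking expectations gives (5), so the following statement contains [1, Theorem 4].

**Theorem 3 (Almost sure convergence).** *Let Assumptions 1–3 hold, and let the matrices $A(t)$ in (2) be doubly stochastic and contracting in the mean. For every $X(0)\in\mathbb R^{n\times d}$, there is a random vector $\mathbf w^*$ with values in $\mathcal W^*$ such that, almost surely,*

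$$\lim_{t\to\infty}\mathbf w_i(t)=\lim_{t\to\infty}\mathbf x_i(t)=\mathbf w^*\qquad\text{for all }i\in[n].$$

Together with Proposition 1 and Theorem 2, this gives [1, Corollary 1].

**Corollary 1.** *Under Assumptions 1–3, the conclusion of Theorem 3 holds for each scheme of Section 3 on a connected graph.*

The proof of Theorem 3 uses four non-negative quantities: the total squared distance to a point $\mathbf z$, the disagreement, the optimality gap, and an error term. They are

$$D_t(\mathbf z)\triangleq\sum_{i=1}^n\|\mathbf x_i(t)-\mathbf z\|^2,\qquad V_t\triangleq V(X(t)),\qquad \Delta_t\triangleq F(\bar{\mathbf x}(t))-F^*,$$

$$e_t\triangleq\Big(\sqrt{V(W(t+1))}+L\alpha(t+1)\Big)^2 .$$

**Lemma 1.** *Let Assumption 2 hold and let $A(t)$ be doubly stochastic. On every sample path, for all $\mathbf z\in\mathcal W^*$ and $t\ge0$,*

$$D_{t+1}(\mathbf z)+V_t+2\alpha(t+1)\Delta_t\le D_t(\mathbf z)+e_t. \tag{6}$$

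*Proof.* Write $\alpha,W,\mathbf w_i,\mathbf g_i$ for the values at time $t+1$, and let $\bar{\mathbf x}=\bar{\mathbf x}(t)$. The columns of $A(t)$ sum to one, so $W$ also has mean $\bar{\mathbf x}$. Applying (1) to $W$ and to $X(t)$ gives

$$\sum_i\|\mathbf w_i-\mathbf z\|^2=D_t(\mathbf z)-V_t+V(W).$$

The subgradient inequality, the Lipschitz property, and Cauchy–Schwarz give, in turn,

$$\sum_i\langle\mathbf g_i,\mathbf w_i-\mathbf z\rangle\ \ge\ \sum_i f_i(\mathbf w_i)-F^*\ \ge\ \Delta_t-\sum_iL_i\|\mathbf w_i-\bar{\mathbf x}\|\ \ge\ \Delta_t-L\sqrt{V(W)}. \tag{7}$$

Expanding $D_{t+1}(\mathbf z)=\sum_i\|\mathbf w_i-\mathbf z-\alpha\mathbf g_i\|^2$, we therefore get

$$D_{t+1}(\mathbf z)\le D_t(\mathbf z)-V_t-2\alpha\Delta_t+V(W)+2\alpha L\sqrt{V(W)}+\alpha^2L^2 .$$

The last three terms add up to $e_t$. ∎

*Proof of Theorem 3.* Summing (6) shows that on every sample path, for all $\mathbf z\in\mathcal W^*$ and $0\le s\le T$,

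$$D_T(\mathbf z)+\sum_{t=s}^{T-1}\big(V_t+2\alpha(t+1)\Delta_t\big)\le D_s(\mathbf z)+\sum_{t=s}^{T-1}e_t. \tag{8}$$

Fix $\mathbf z_0\in\mathcal W^*$, and put $C=D_0(\mathbf z_0)$ and $a=(\sum_{t\ge1}\alpha^2(t))^{1/2}$.

*(i) The errors are summable.* Let $S_T=\mathbb E\sum_{t<T}e_t$. This is finite: the weights and subgradients are bounded, so each iterate is a bounded random variable. By (8) with $s=0$ and $\mathbf z=\mathbf z_0$, we have $\mathbb E\sum_{t<T}V_t\le C+S_T$. The triangle inequality for the norm $(\mathbb E\sum_{t<T}u_t^2)^{1/2}$, followed by (5), now gives

$$\sqrt{S_T}\ \le\ \Big(\mathbb E\sum_{t<T}V(W(t+1))\Big)^{1/2}+La\ \le\ \sqrt{\lambda(C+S_T)}+La .$$

Hence $(1-\sqrt\lambda)\sqrt{S_T}\le\sqrt{\lambda C}+La$ for every $T$. By monotone convergence, $\sum_{t\ge0}e_t$ has finite expectation, so it is finite almost surely.

*(ii) Every path with summable errors converges.* Fix such a path. By (8) with $s=0$ and $\mathbf z=\mathbf z_0$, the sequence $X(t)$ is bounded, $V_t\to0$, and $\sum_t\alpha(t+1)\Delta_t<\infty$. As $\sum_t\alpha(t)=\infty$, we have $\liminf_t\Delta_t=0$. Choose times $t_k\to\infty$ along which $\Delta_{t_k}\to0$ and $\bar{\mathbf x}(t_k)$ converges, say to $\mathbf w^*$. Then $\mathbf w^*\in\mathcal W^*$ by continuity of $F$, and $D_{t_k}(\mathbf w^*)\to0$ by (1).

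On this path, (8) holds for every optimizer, so we may take $\mathbf z=\mathbf w^*$ and $s=t_k$:

$$\limsup_{T\to\infty}D_T(\mathbf w^*)\le D_{t_k}(\mathbf w^*)+\sum_{t\ge t_k}e_t .$$

The right side tends to zero as $k\to\infty$. Thus $\mathbf x_i(t)\to\mathbf w^*$ for all $i$. Since $\|\mathbf w_i(t)-\mathbf x_i(t)\|\le L\alpha(t)\to0$, also $\mathbf w_i(t)\to\mathbf w^*$. As an almost sure limit of random vectors, $\mathbf w^*$ is measurable. ∎

**Remark 1.** As in [1], the limit depends on the sample path, and this cannot be avoided. Take $n=2$, $d=1$, $f_1(w)=\max\{w,0\}$, $f_2=0$, and $X(0)=(1,-3)^T$. Let $A(0)$ be $\frac12\mathbf 1\mathbf 1^T$ or $I$ with equal probability, and let $A(t)=\frac12\mathbf 1\mathbf 1^T$ afterwards. The limit is $-1$ in the first case and $-1-\alpha(1)/2$ in the second.

## 6 Convergence Rate

The computation in Lemma 1 also controls the time averages

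$$\tilde{\mathbf w}_j(T)\triangleq\frac{\sum_{t=1}^T\alpha(t)\mathbf w_j(t)}{\sum_{t=1}^T\alpha(t)}.$$

**Theorem 4.** *Keep the hypotheses of Theorem 3, but allow arbitrary step-sizes $\alpha(t)>0$. For all $j\in[n]$, $\mathbf z\in\mathcal W^*$, and $T\ge1$,*

$$\mathbb E\,F(\tilde{\mathbf w}_j(T))-F^*\le\frac{D_0(\mathbf z)+\frac{(n+1)L^2}{1-\lambda}\sum_{t=1}^T\alpha^2(t)}{2\sum_{t=1}^T\alpha(t)} .$$

*Proof.* In (7), compare each $\mathbf w_i$ with $\mathbf w_j$ instead of $\bar{\mathbf x}$. By (1), $\sum_i\|\mathbf w_i-\mathbf w_j\|^2\le(n+1)V(W)$. So (6) and (8) remain true with $\Delta_t$ replaced by $F(\mathbf w_j(t+1))-F^*$, provided that $L$ is replaced in $e_t$ by $K=\sqrt{n+1}\,L$. For this modified error, the triangle inequality in $L^2$, (5), and Cauchy–Schwarz give

$$\mathbb E\,e_t\le\Big(\sqrt{\lambda\,\mathbb E V_t}+K\alpha(t+1)\Big)^2\le\mathbb E V_t+\frac{K^2\alpha^2(t+1)}{1-\lambda}.$$

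Take expectations in (8) with $s=0$. The terms $\mathbb E V_t$ cancel, and convexity of $F$ yields the claim. ∎

For $\alpha(t)=1/\sqrt t$, we have $\sum_{t\le T}\alpha(t)\ge\sqrt T$ and $\sum_{t\le T}\alpha^2(t)\le1+\ln T$. This gives the order $\ln T/\sqrt T$ obtained in [1, Section 6].

## 7 Conclusions

Two features of inequality (6) account for the short proof. First, it keeps the disagreement $V_t$ on its left side, while the contraction lets only a fraction of it return through $e_t$ in expectation. This removes the need for separate recursions for the disagreement and the network average. Second, it holds on every path, with an error that does not depend on $\mathbf z$. The optimizer can therefore be chosen after the path is fixed, which removes the Robbins–Siegmund theorem and the countable dense subset.

## Appendix A: Proof of Proposition 1

We follow [1]. Averaging over disjoint edges is a doubly stochastic orthogonal projection, so $A(t)^TA(t)=A(t)$. The $(i^*,j^*)$ entry is $1/2$ if the max-edge is selected, and $0$ otherwise. Thus (3) holds with $\delta=p/2$, where $p$ is any lower bound on the conditional probability of selecting the max-edge.

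For Randomized Gossip we may take $p=2\min P_{ij}/n$, the minimum being over ordered pairs of neighbors. For Global Max-Gossip, $p=1$. In Local Max-Gossip, the tie-breaking rules make each of $i^*,j^*$ choose the other when activated, so $p=2/n$. In Load-Balancing, $i^*$ and $j^*$ send requests to each other, and each independently acknowledges the other with probability at least $1/(n-1)$. So we may take $p=1/(n-1)^2$. ∎

## Appendix B: Proof of Theorem 2

Like [1], we start from the variance-decrease identity of [17]. If $A$ is doubly stochastic, then $A^TA=[c_{ij}]$ is symmetric and stochastic, and $AX$ has the same mean as $X$. By (1) with $\mathbf z=\mathbf 0$,

$$V(X)-V(AX)=\|X\|_F^2-\|AX\|_F^2=\sum_{i,j}c_{ij}\big(\|\mathbf x_i\|^2-\langle\mathbf x_i,\mathbf x_j\rangle\big)=\sum_{i<j}c_{ij}\|\mathbf x_i-\mathbf x_j\|^2. \tag{9}$$

Let $X=X(t)$ and $m=\|\mathbf x_{i^*}-\mathbf x_{j^*}\|$. The triangle inequality along a shortest path gives $\|\mathbf x_i-\mathbf x_j\|\le\operatorname{diam}(\mathcal G)\,m$ for all $i,j$. So (9) with $A=\frac1n\mathbf 1\mathbf 1^T$ yields

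$$V(X)=\frac1n\sum_{i<j}\|\mathbf x_i-\mathbf x_j\|^2\le\frac{n-1}{2}\operatorname{diam}(\mathcal G)^2m^2 .$$

Now use (9) with $A=A(t)$, keep only the term of the max-edge, and apply (3):

$$V(X)-\mathbb E\big[V(A(t)X)\mid\mathcal F_t\big]\ge\delta m^2\ge\frac{2\delta}{(n-1)\operatorname{diam}(\mathcal G)^2}\,V(X).\qquad∎$$

## References

[1] A. Verma, M. M. Vasconcelos, U. Mitra, and B. Touri, "Maximal dissent: a state-dependent way to agree in distributed convex optimization," arXiv:2205.00647, 2022.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[3] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, vol. 52, 2006.

[4] D. Üstebay, B. N. Oreshkin, M. J. Coates, and M. G. Rabbat, "Greedy gossip with eavesdropping," *IEEE Trans. Signal Processing*, vol. 58, 2010.

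[5] A. Verma, M. M. Vasconcelos, U. Mitra, and B. Touri, "Max-gossip subgradient method for distributed optimization," *IEEE Conference on Decision and Control*, 2021.

[6] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Automatic Control*, vol. 60, 2015.

[7] A. Aghajan and B. Touri, "Distributed optimization over dependent random networks," arXiv:2010.01956, 2020.

[8] I. Lobel, A. Ozdaglar, and D. Feijer, "Distributed multi-agent optimization with state-dependent communication," arXiv:1004.0969, 2010.

[9] S. S. Alaviani and A. Kelkar, "Distributed convex optimization with state-dependent (social) interactions over random networks," arXiv:2412.20354.

[10] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," arXiv:0811.2595, 2008.

[11] S. Lee and A. Nedić, "Distributed random projection algorithm for convex optimization," arXiv:1211.5611, 2012.

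[12] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992, 2026.

[13] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[14] A. Nedić, "Random algorithms for convex minimization problems," *Mathematical Programming*, vol. 129, 2011.

[15] P. Bianchi and J. Jakubowicz, "Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization," arXiv:1107.2526, 2011.

[16] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.

[17] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Automatic Control*, vol. 54, 2009.
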